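\documentclass[onecolumn,12pt]{article}
\usepackage{amsmath,amssymb,mathtools,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\medskip}
\setlist[enumerate]{label=(\alph*)}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\newcommand{\s}[1]{\boldsymbol{#1}}
\newcommand{\rev}{\rightleftharpoons}

\begin{document}

\title{Loss of ergodicity and undecidability for a class of reversible stochastic reaction networks with a constant delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase-type distributions approximate every delay distribution, and they turn a delayed stochastic reaction network into an ordinary one. Together with the recent proof of the chemical recurrence conjecture, this implies that weakly reversible mass-action networks are ergodic for all phase-type delays, when reactants are withheld during the delay. We show that this property does not pass to the limit. We give a reversible network with nine species, reactions of order at most three, fixed rate constants and a single delayed reaction, which is transient for every constant delay, however small, and more generally for every lattice delay with finite mean. The same network is ergodic for every bounded delay with a bounded density. Among the delay distributions on a given compact interval, those that make it ergodic are dense but meagre. The cause is a synchronization effect that makes reversible reactions act in one direction only. Using reactions of higher order, we then show that reversible networks with one constant delay emulate the jump chain of any mass-action network, with an error per step that is polynomially small in the molecular counts, and that their ergodicity is undecidable. On the positive side, every weakly reversible mass-action network remains ergodic when its delay densities lie within constant factors of phase-type densities.
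\end{abstract}

\section{Introduction}

Transcription, maturation and transport take time, and stochastic models of cells often account for this by delaying the products of some reactions \cite{Bratsun,Anderson07}. The simplest choice is a constant delay. The basic question about such a model is whether it is ergodic, since this is what gives a meaning to its stationary distribution and to its long-run averages \cite{Gupta}. The question is difficult because the state must record every reaction in progress.

Briat and Khammash \cite{BK} avoided this difficulty by taking the delays to be phase-type distributed. Each delay can then be replaced by finitely many extra species and conversion reactions. They found that such delays do not affect the ergodicity of unimolecular networks, and that they change very little in a linear ergodicity test for bimolecular ones. Their conclusions hold for all phase-type distributions, including those arbitrarily close to a point mass, and they argued from density that the restriction is a mild one. They also noted that exactly constant delays escape their method, and asked for a theory that covers them.

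Their construction has recently gained a much wider scope. Anderson and Kim \cite{AK} conjectured that every weakly reversible mass-action network is positive recurrent, for all rate constants. This was known for complex-balanced networks \cite{ACK}. It has now been proved for two species in \cite{Agazzi}, and in general by Cappelletti and Cuniberti \cite{CC} and by Peng, Deng, Zou and Li \cite{Peng}. The absorbing realization of a delay in \cite{BK}, in which the reactants are withheld until the products appear, preserves weak reversibility. So no phase-type delay of this kind can destabilize a weakly reversible network, and one would expect the same of constant delays.

The objective of this paper is to show that this expectation is wrong. Our main result, Theorem \ref{th:main}, concerns a reversible network of order three with one delayed reaction. All its rate constants are equal to one, except for a single constant which may be any number larger than one. Under any positive constant delay, the count of one of its species tends to infinity almost surely. The same happens for every lattice delay with finite mean. Spreading the delay uniformly over an arbitrarily short interval restores ergodicity. Nevertheless, ergodicity fails for a generic distribution on that interval, in the sense of Baire category for the weak topology.

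The mechanism can be described informally. Two molecules pass repeatedly through the same delay, and an abundant catalyst makes them spend very little time outside it. Each leaves a trace that slightly speeds up the other if it follows closely. When the delay is constant, these small corrections accumulate and the two molecules lock together. A reaction that needs both of them is then much more likely than it would be for unrelated arrival times, while its reverse gains nothing. The two directions together behave as a one-way valve.

Such a valve can be attached to any reaction, at the price of raising the order of the network. We use this to show that reversible networks with one constant delay emulate arbitrary mass-action networks at large counts (Theorem \ref{th:emul}). As a result, the ergodicity of reversible networks, which is automatic with phase-type delays, is undecidable with one constant delay (Theorem \ref{th:undec}). We also extend the positive result from phase-type densities to all densities comparable to them (Theorem \ref{th:harmless}).

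Related effects are known in other settings. The stability of a multiclass queueing network can depend on the service distributions beyond their means \cite{Dai}, and it can be undecidable \cite{GK}. Very heavy-tailed firing times can make a stochastic Petri net transient \cite{GH}. These examples rely on scheduling rules or heavy tails, neither of which is needed here. Our locking effect is akin to the synchronization of pulse-coupled oscillators \cite{MS}, and our encoding of counter machines follows the idea of \cite{Soloveichik}. In the deterministic setting, complex-balanced equilibria remain locally stable under all constant delays \cite{Liptak}. We know of no earlier example of a weakly reversible stochastic network that is made transient by a bounded delay.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} fixes the model and Section \ref{sec:harmless} treats delays that preserve ergodicity. The synchronization estimate is proved in Section \ref{sec:valve} and applied to the nine-species network in Section \ref{sec:main}. Emulation and undecidability are the subject of Section \ref{sec:undec}. Open questions are collected in Section \ref{sec:conclusion}.\\

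\noindent\textbf{Notations.} For $x,y\in\mathbb{Z}_{\ge0}^d$ we set $|x|=\sum_ix_i$ and $(x)_y=\prod_ix_i(x_i-1)\cdots(x_i-y_i+1)$. Species are written in bold, and vectors of counts are also written as sums of species. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the network and on the delay distribution, but not on the state or on the speeds $a,a'$ of Section \ref{sec:valve}.

\section{Preliminaries on stochastic reaction networks}\label{sec:prelim}

\subsection{Networks without delays}

A reaction network $(\s X,\mathcal R)$ consists of $d$ species and finitely many reactions $y_r\to y_r'$, where $y_r\ne y_r'$ belong to $\mathbb{Z}_{\ge0}^d$. The order of reaction $r$ is $|y_r|$. Under mass-action kinetics, it fires in state $x$ at rate $\lambda_r(x)=\kappa_r(x)_{y_r}$, with $\kappa_r>0$, and leads to $x-y_r+y_r'$. The network is \emph{reversible} if $y_r'\to y_r$ is a reaction for every $r$. It is \emph{weakly reversible} if every reaction lies on a directed cycle of the graph with edges $y_r\to y_r'$. We shall use the recurrence theorem in the following form.

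\begin{theorem}[{\cite[Theorem 3.1]{CC}}]\label{th:CC}
Consider a weakly reversible network with rates $\kappa_r(x)(x)_{y_r}$, where the functions $\kappa_r$ are bounded above and bounded away from zero. Then the Markov chain is non-explosive, and each of its communicating classes is closed and positive recurrent.
\end{theorem}

\subsection{Networks with delays}

Each reaction is now either instantaneous or delayed. A delayed reaction has a delay distribution on $(0,\infty)$. When it fires, $y_r$ is removed at once, and $y_r'$ is added after a delay drawn from this distribution, independently of everything else. The rates are evaluated at the current counts $X(t)$. This is the absorbing realization of \cite{BK}.

The counts and the residual times of the pending reactions form a Markov process. A state with no pending reaction is called a \emph{rest state} and is identified with its vector of counts. For the process started from a rest state $x$, let $T_x$ be the time of the first return to this rest state, with $T_x=\infty$ if there is no return before explosion.

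\begin{define}
The delayed network is \emph{ergodic} from $x$ if $\E[T_x]<\infty$ or if no reaction can fire at $x$. It is \emph{transient} from $x$ if some reaction can fire at $x$ and $\P(T_x<\infty)<1$.
\end{define}

Returns to $x$ are regeneration times, and each cycle begins with an exponential holding time. Ergodicity therefore implies convergence in total variation to a stationary distribution \cite[Chapter VI]{Asmussen}. The next lemma shows that delays do not change the communication between rest states.

\begin{lemma}\label{lem:reach}
In a weakly reversible network with delays, the rest states that are visited with positive probability from a rest state $x$ are exactly the states of the delay-free communicating class of $x$.
\end{lemma}
\begin{proof}
The vector obtained by adding the products of all pending reactions to $X(t)$ follows a path of the delay-free network, so it stays in the class of $x$. Conversely, any delay-free path is followed with positive probability, because with positive probability nothing fires while a given reaction is pending.
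\end{proof}

\section{Delays that preserve ergodicity}\label{sec:harmless}

A phase-type distribution is the distribution of the absorption time $\zeta$ of a finite Markov chain. We write $\alpha_i$ for the initial probabilities of its transient states, or phases, $g_{ij}$ for the jump rates between phases, and $g_{i0}$ for the absorption rates. We may assume that every phase can be visited.

\begin{theorem}\label{th:harmless}
Consider a weakly reversible mass-action network. Assume that each delay has a density $f_r$ such that $cp_r\le f_r\le Kp_r$ for some phase-type density $p_r$. Then the delayed network is ergodic from every rest state.
\end{theorem}
\begin{proof}
Following \cite{BK}, replace each delayed reaction $y\to y'$ of rate constant $\kappa$ by
\begin{equation*}
y\xrightarrow{\ \kappa\alpha_i\ }\s{D_i},\qquad \s{D_i}\xrightarrow{\ g_{ij}\ }\s{D_j},\qquad \s{D_i}\xrightarrow{\ g_{i0}\ }y',
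\end{equation*}
with new species $\s{D_i}$, omitting reactions of rate zero. Each new reaction lies on a path from $y$ to $y'$, so the augmented network is weakly reversible. If $f_r=p_r$ for all $r$, Theorem \ref{th:CC} concludes the proof.

In general, put $w=f_r/p_r$ and weight the law of the path of phases by $w(\zeta)$. The absorption time then has density $f_r$. Let $m_i(t)=\E_i[w(t+\zeta)]\in[c,K]$. The weighted path is a Doob transform of the original one. It starts in phase $i$ with probability $\alpha_im_i(0)$, and at age $t$ it has rates $g_{ij}m_j(t)/m_i(t)$ and $g_{i0}w(t)/m_i(t)$. The delayed network is thus realized by a process $Z$ on the states of the augmented network, in which reaction $e$ has intensity $\kappa_e(t)(Z(t))_{y_e}$. The coefficients $\kappa_e(t)$ depend on the past but stay in a fixed compact subinterval of $(0,\infty)$.

We remove the dependence on the past by averaging, as is classical in control theory \cite{Derman}. Start from a non-absorbing rest state $o$, and let $\nu(z)$ be the mean time spent at $z$ before the return to $o$ or explosion. This is finite, since from $z$ a fixed path to $o$ is followed with a probability that is bounded below, whatever the past. The mean number of firings of $e$ from $z$ during this excursion is $\bar\kappa_e(z)(z)_{y_e}\nu(z)$, for some $\bar\kappa_e(z)$ in the same interval. Let $\bar q(z,z')$ be the transition rates defined by $\bar\kappa$, and let $\bar q(z)=\sum_{z'}\bar q(z,z')$. Counting entries and departures gives
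\begin{equation*}
\sum_{z'}\nu(z')\bar q(z',z)=\nu(z)\bar q(z)\quad(z\ne o),\qquad
\sum_{z'}\nu(z')\bar q(z',o)=\P(T_o<\infty)\le1=\nu(o)\bar q(o).
\end{equation*}
Hence $\nu\bar q$ is a subinvariant measure for the jump chain of $\bar q$, which is recurrent by Theorem \ref{th:CC}. Such a measure is invariant and unique up to a factor \cite[Chapter 5]{Seneta}. It follows that $\P(T_o<\infty)=1$ and that $\nu$ is a multiple of the stationary distribution of $\bar q$. Therefore $\E[T_o]=\sum_z\nu(z)<\infty$.
\end{proof}

\section{Lattice delays and their use as one-way valves}\label{sec:valve}

A delay distribution $\mu$ is \emph{lattice} if it is carried by $\{h,2h,3h,\ldots\}$ for some $h>0$, which we take maximal. Constant delays are the simplest case. Throughout this section, $\mu$ is lattice with finite mean.

\subsection{The two-token system}

All our networks contain the following reactions, for some integer $k\ge1$ and some $\gamma>1$:
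\begin{equation}\label{eq:clock}
\s P+k\s C\xrightleftharpoons[]{\ \textnormal{delay }\mu\ }\s Q+k\s C,\qquad
\s P+\s{F_0}+k\s C\rev\s Q+\s{F_1}+k\s C,\qquad
\s{F_1}\xrightleftharpoons[1]{\ \gamma\ }\s{F_0}.
\end{equation}
Rate constants that are not shown are equal to one. Only the reaction $\s P+k\s C\to\s Q+k\s C$ is delayed. There will be a single molecule of $\s{F_0}$ or $\s{F_1}$, which we describe by a \emph{flag} $f\in\{0,1\}$. There will also be two \emph{tokens}. In this section each token is either \emph{free}, as a molecule of $\s P$ or $\s Q$, or \emph{in flight} in the delayed reaction. The catalyst $\s C$ only sets the speed of the free tokens.

We therefore consider the following system, with speeds $1\le a\le a'\le2a$. A free token makes each of the transitions
\begin{equation*}
\s Q\to\s P,\qquad \s P\to\textnormal{flight},\qquad(\s P,f=0)\to(\s Q,f=1),\qquad(\s Q,f=1)\to(\s P,f=0)
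\end{equation*}
at rate $a$ if the other token is in flight, and at rate $a'$ otherwise. The second transition is a \emph{launch}. A launched token returns as $\s Q$ after an independent delay of distribution $\mu$. The flag also flips spontaneously, from $1$ to $0$ at rate $\gamma$ and from $0$ to $1$ at rate $1$. A maximal period during which a token is free is a \emph{visit}.

\begin{lemma}\label{lem:visit}
The following statements hold.
\begin{enumerate}
\item Given all the delays and the past, the remaining length $R$ of a visit satisfies $\E[(aR)^2]\le K$.
\item Suppose that a visit starts as $\s Q$ with flag $f$, that the other token stays in flight, and that spontaneous flips are suppressed. Then $\E[aR]=(7-2f)/3$, and the flag equals $1$ at the launch with probability $(1+f)/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The transition $\s Q\to\s P$ and the launch have rates at least $a$, and $\s P\to\s Q$ has rate at most $2a$. So a free token is launched within time $1/a$ with a probability bounded below by an absolute constant. This gives (a).

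For (b), measure time in units of $1/a$. The token and the flag move on
\begin{equation*}
(\s Q,0)\to(\s P,0)\rev(\s Q,1)\to(\s P,1)
\end{equation*}
with unit rates, and the launch has unit rate in the two states containing $\s P$. First-step analysis gives, in the order displayed, the mean remaining lengths $7/3,\,4/3,\,5/3,\,1$. The probabilities of ending with flag $1$ are $1/3,\,1/3,\,2/3,\,1$.
\end{proof}

Thus visits push the probability of flag $1$ towards $1/2$, and spontaneous flips push it towards $1/(1+\gamma)<1/2$. A token that arrives just after the other one should therefore find the flag raised more often, and leave sooner. We now make this precise.

\subsection{Synchronization of the tokens}

Suppose that one token, the leader, arrives at time $0$ and finds the flag $f$. Suppose that the other token, the follower, is due at time $\theta\in[0,h)$. Give these two visits the \emph{nominal time} $0$. The nominal time of a later visit is the sum of the delays that its token has undergone since its visit of nominal time $0$.

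The nominal times of the two tokens are independent renewal processes on $h\mathbb{Z}_{\ge0}$. Let $J$ be their first common positive point. The common points form a renewal process. By the renewal theorem, it contains $nh$ with a probability that tends to a positive limit. Hence $\E[J]<\infty$.

The visits with nominal time less than $J$ form a \emph{block}. There are at most $1+J/h$ of them. By Lemma \ref{lem:visit}(a), their total length $\Sigma$ satisfies
\begin{equation}\label{eq:Sigma}
\E[(a\Sigma)^2\mid\textnormal{delays}]\le K(1+J/h)^2,\qquad\E[a\Sigma]\le K.
\end{equation}
The follower starts its visit of nominal time $J$ later than the leader by
\begin{equation*}
\theta'=\theta+\sum_{\textnormal{follower}}R-\sum_{\textnormal{leader}}R,
\end{equation*}
where the sums run over the lengths of the visits of the block. Let $f'$ be the flag at the earlier of these two arrivals. If $|\theta'|<h$, the other token is already on its last flight at that moment. We are then in the initial situation again, with $(|\theta'|,f')$ in place of $(\theta,f)$, and the subsequent delays are independent of the past.

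\begin{lemma}\label{lem:drift}
There are constants $\eps,b,\phi,K>0$ and $\delta\in(0,h)$ such that the function $W(\theta,f)=a|\theta|+\phi f$ satisfies
\begin{equation}\label{eq:drift}
\E[W(\theta',f')]-W(\theta,f)\le-\eps+K\,1_{\{a\theta\le b\}}
\end{equation}
for all speeds $1\le a\le a'\le2a$, all $\theta\in[0,\delta]$ and both values of $f$.
\end{lemma}
\begin{proof}
We compute the limit of the left-hand side along any sequence of parameters with $\theta\to0$, $a\theta\to\infty$ and $f$ fixed.

\emph{The limiting model.} Condition on the delays. By \eqref{eq:Sigma}, we have $\Sigma<\theta$ with probability tending to one. On this event, the first visit of the leader ends before the follower arrives, and a visit of nominal time $t$ lies in the window $[t,t+2\theta]$. So the visits are disjoint and occur in the order of their nominal times. The probability of a spontaneous flip in one of these finitely many windows, or in $[J,J+2\theta]$, tends to zero.

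The scaled lengths $aR$ and the flag $f'$ therefore converge in distribution to those of the following model. Each visit behaves as in Lemma \ref{lem:visit}(b). The first visit of the follower comes immediately after that of the leader. Between consecutive nominal times, up to $J$, the flag flips spontaneously. In this model, a visit and a pause of length $t$ act on the probability $u$ of flag $1$ by
\begin{equation}\label{eq:maps}
u\mapsto\frac{1+u}{3}\qquad\textnormal{and}\qquad u\mapsto\frac1{1+\gamma}+\Big(u-\frac1{1+\gamma}\Big)e^{-(1+\gamma)t}.
\end{equation}
By \eqref{eq:Sigma}, the conditional means of the scaled lengths converge, and their sum is at most $K(1+J/h)$. We may thus average over the delays by dominated convergence. In the same way, $0\le a(|\theta'|-\theta')\le2a\Sigma1_{\{\Sigma>\theta\}}$ tends to zero in mean.

\emph{The offset.} In the limiting model, exchange the sequences of delays of the two tokens. This preserves their joint distribution, the merged sequence of nominal times, and the mean length of the visit at each positive nominal time. It changes the token to which each such visit belongs. These visits therefore contribute zero to the mean of $a(\theta'-\theta)$. Only the first two visits remain, and Lemma \ref{lem:visit}(b) gives
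\begin{equation}\label{eq:offset}
\E[a|\theta'|]-a\theta\longrightarrow-\frac23\Big(\frac{1+f}3-f\Big)=-\frac29+\frac49f.
\end{equation}

\emph{The flag.} The limit of $\E[f']$ is the value at $f$ of an average of compositions of the maps \eqref{eq:maps}. This average is affine with slope $\beta\in[0,1)$, so it can be written $u\mapsto u_*+\beta(u-u_*)$. A visit maps $[0,1/2]$ into itself. Since $\gamma>1$, a pause of positive length maps $[0,1/2]$ into $[0,1/2)$. Every composition ends with such a pause, so the image of $1/2$ is less than $1/2$. Hence $u_*<1/2$.

\emph{Conclusion.} Take $\phi=4/(9(1-\beta))$. Then $\phi(\E[f']-f)\to\frac49(u_*-f)$. With \eqref{eq:offset}, this shows that the left-hand side of \eqref{eq:drift} tends to $-2\eps$, where $\eps=(1-2u_*)/9>0$. As the sequence was arbitrary, there are $\delta$ and $b$ such that it is at most $-\eps$ whenever $\theta\le\delta$ and $a\theta>b$. In all cases it is at most $\E[a\Sigma]+\phi\le K$.
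\end{proof}

\subsection{The valve}

A \emph{valve} from a species $\s S$ to a complex $z$ consists of the reactions
\begin{equation}\label{eq:valve}
\s S\rev\s H+\s P,\qquad\s H+2\s P\rev\s P+z.
\end{equation}
We regard $\s S$ as holding one token. The reaction $\s S\to\s H+\s P$ is the \emph{release}, and its reverse is \emph{parking}. The reaction $\s H+2\s P\to\s P+z$ is the \emph{completion}, and its reverse is the \emph{reversal}.

While a single molecule of $\s H$ is present, the tokens follow the two-token system until parking or completion occurs. It is convenient to let that system run forever and to represent these two reactions by marks. Parking marks occur at rate $1$ for each token in state $\s P$. Completion marks occur at rate $2$ while both tokens are in state $\s P$.

\begin{proposition}\label{prop:valve}
There are $\delta_0\in(0,h)$, $a_0$ and $p_0>0$ with the following property. Suppose that $a\ge a_0$, that one token is free, and that the other is free or was launched at most $\delta_0$ time units ago. Then the first mark is a completion with probability at least $p_0$.
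\end{proposition}
\begin{proof}
Let $p$ be this probability. Since $\delta_0<h$, the delay of a token that has just been launched still has distribution $\mu$. Give the current or most recent visit of each token the nominal time $0$, and call the resulting block, counted from the present time, block $0$. The bound \eqref{eq:Sigma} holds for this block too. Let $(\theta_{j+1},f_{j+1})$ be the absolute offset and the flag produced by block $j$, and put $W_j=W(\theta_j,f_j)$. As $\theta_1\le\delta_0+\Sigma$, we have $\E[W_1]\le a\delta_0+K$.

Let $n\in\{0,1,\ldots,\infty\}$ be the index of the first block that contains a mark or produces an offset larger than $\delta$. Let $n_b$ be the number of indices $1\le j\le n$ with $a\theta_j\le b$.

Consider a block with $a\theta_j\le b$. With probability at least $e^{-2b}$, the leader remains in state $\s Q$ until the follower arrives. With probability at least $c$, the next two events then turn both tokens into $\s P$. With probability at least $c/a$, the event after that is a completion mark. For different $j\le n$ these events are disjoint, and each makes the first mark a completion. Hence $\E[n_b]\le Kap$.

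Sum \eqref{eq:drift} over $1\le j\le\min(n,i)$, use $W\ge0$, and let $i\to\infty$. This gives
\begin{equation}\label{eq:sum}
\eps\,\E[n]+a\delta\,\P(n<\infty,\ \theta_{n+1}>\delta)\le a\delta_0+K+Kap.
\end{equation}
In particular, $n$ is finite. By \eqref{eq:Sigma}, each block contains a parking mark with conditional probability at most $K/a$. Now either the first mark is a completion, or $\theta_{n+1}>\delta$, or block $n$ contains a parking mark. Using \eqref{eq:sum}, we obtain
\begin{equation*}
1\le p+\P(\theta_{n+1}>\delta)+\frac Ka(1+\E[n])\le K\Big(p+\delta_0+\frac1a\Big),
\end{equation*}
where $K$ does not depend on $\delta_0$. Choosing $\delta_0$ small and $a_0$ large gives $p\ge1/(2K)$.
\end{proof}

A valve is thus crossed forwards with a probability that does not vanish as the speed grows. A reversal, on the other hand, must fire during a visit, which lasts a time of order $1/a$.

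\section{Ergodicity analysis of a reversible network with one delay}\label{sec:main}

\subsection{The network}

We take $k=1$ in \eqref{eq:clock} and connect two valves in a cycle that produces one molecule of $\s C$:
\begin{equation}\label{eq:net}
\begin{gathered}
\s P+\s C\xrightleftharpoons[]{\ \textnormal{delay }\mu\ }\s Q+\s C,\qquad
\s P+\s{F_0}+\s C\rev\s Q+\s{F_1}+\s C,\qquad
\s{F_1}\xrightleftharpoons[1]{\ \gamma\ }\s{F_0},\\
\s{S_1}\rev\s{H_1}+\s P,\qquad\s{H_1}+2\s P\rev\s P+\s{S_2},\\
\s{S_2}\rev\s{H_2}+\s P,\qquad\s{H_2}+2\s P\rev\s P+\s{S_1}+\s C.
\end{gathered}
\end{equation}
This network is reversible and has nine species. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\gamma>1$, and start the network \eqref{eq:net} from the rest state $o=\s{S_1}+\s P+\s{F_0}$.
\begin{enumerate}
\item If $\mu$ is lattice with finite mean, then the network is transient and the count of $\s C$ tends to infinity almost surely. This holds in particular for every positive constant delay.
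\item The network is ergodic if there is no delay, if $\mu$ is phase-type, or if $\mu$ has bounded support and a bounded density.
\item Let $0<\tau_1<\tau_2$. In the space of probability distributions on $[\tau_1,\tau_2]$ with the weak topology, the set of those $\mu$ for which the network is ergodic is dense and meagre.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{An embedded Markov chain}

Exactly one molecule among $\s{S_1},\s{H_1},\s{S_2},\s{H_2}$ is present at any time, and we call it the \emph{controller}. There are two tokens, one of which is held by the controller when it is $\s{S_1}$ or $\s{S_2}$. Let $N$ be the number of molecules of $\s C$, including the at most two that are in flight. It increases at rate at most $2$, so the process does not explode. While the controller is $\s{H_1}$ or $\s{H_2}$ and $N\ge2$, the tokens follow the two-token system with $a=N-1$ and $a'=N$.

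An \emph{anchor} is a rest state of the class of $o$ whose controller is $\s{S_1}$ or $\s{S_2}$. Its \emph{rung} is $2N$ in the first case and $2N+1$ in the second. Each rung contains at most four anchors. The \emph{anchor chain} records the state after each jump that lands on an anchor.

\begin{lemma}\label{lem:anchor}
Assume that $\mu$ has finite mean. Then the anchor chain makes infinitely many steps, is irreducible, and moves by at most one rung per step. It moves up only through a completion. It moves down exactly when the step begins with a reversal and contains no completion. If $\mu$ has bounded support, a step from rung $n$ has mean duration at most $K(n+1)$.
\end{lemma}
\begin{proof}
A completion always lands on an anchor, and a reversal can fire only at an anchor. After the first jump of a step, the controller therefore alternates between $\s{S_i}$ and $\s{H_i}$, with $i$ and $N$ fixed, until the step ends. This proves the statements on the rungs. Irreducibility follows from Lemma \ref{lem:reach}.

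Fix $L>0$ and $N$, and consider a state whose residual delays are at most $L$. With probability bounded below, nothing fires during the next $L$ time units, and the process is then in one of finitely many rest states. By Lemma \ref{lem:reach}, an anchor is thus reached within a bounded time with probability bounded below. Let $\tau$ have distribution $\mu$. By the law of large numbers, the long-run fraction of time during which a given token has a residual delay larger than $L$ is at most $\E[(\tau-L)^+]/\E[\tau]$. This is less than $1/2$ for large $L$, so there are arbitrarily late times at which all residual delays are at most $L$. Hence every step ends almost surely.

Suppose that $\mu$ is carried by $(0,L]$. The same argument shows that each step has finite mean duration. For large $N$, a controller $\s{S_i}$ keeps its token for a time $L$ with probability $e^{-L}$, and the other token arrives meanwhile. With controller $\s{H_i}$, some token is free within time $L$, and parking or completion occurs in the next unit of time with probability at least $c/N$. From any state, an anchor is therefore reached within time $2L+1$ with probability at least $c/N$. This gives the last statement.
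\end{proof}

\subsection{Transience for lattice delays}

We prove Theorem \ref{th:main}(a). Consider an anchor with $N$ large. The total jump rate is at most $KN$, while $\s Q\to\s P$ and the launch have rate $N$. So, with probability at least $c$, the free token becomes $\s P$ if necessary and is then launched, before anything else happens. With probability $1-e^{-\delta_0}$, the controller releases its token within the next $\delta_0$ time units. By Proposition \ref{prop:valve}, a completion follows with probability at least $p_0$. Hence there is $c_1>0$ such that, from any sufficiently high rung, the anchor chain climbs one rung within two steps with probability at least $c_1$.

From rung $2N+1$, the chain thus reaches rung $2N+3$ within four steps with probability at least $c_1^2$. The mean number of steps made from rung $2N+1$ before rung $2N+3$ is reached is therefore at most $4/c_1^2$. Each of these steps begins with a reversal with probability at most $1/N$, because $\s P+\s{S_2}\to\s{H_1}+2\s P$ has rate $1$ and competes with a launch of rate $N$. From every anchor of rung $2N+1$, we get
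\begin{equation*}
\P(\textnormal{rung }2N\textnormal{ is reached before rung }2N+3)\le\frac4{c_1^2N}.
\end{equation*}
For large $N$ this is at most $1/3$. The successive distinct odd rungs then form a nearest-neighbour walk that moves up with conditional probability at least $2/3$. Started high enough, this walk never goes below its starting point with positive probability. The anchor chain is irreducible, so it is transient and its rung tends to infinity almost surely. During a step that starts with $N$ molecules of $\s C$, at least $N-3$ are free. This proves (a).\hfill$\diamondsuit$

\subsection{Ergodicity for delays with a bounded density}

We prove Theorem \ref{th:main}(b). The first two cases follow from Theorem \ref{th:harmless}. Suppose that $\mu$ has a bounded density and is carried by $(0,L]$. Note that Lemma \ref{lem:visit}(a) does not use the lattice assumption.

We first claim that, for large $N$, a step of the anchor chain contains a completion with probability at most $K/N$, even when conditioned on its first jump. The delays launched during a step all end during that step, so their sum is at most twice its duration. By Wald's identity and the proof of Lemma \ref{lem:anchor}, the mean number of launches is at most $KN$.

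Consider one launch. Until this token returns, the process evolves as it would if the token never returned, and that evolution is independent of the delay. In it, the other token makes on average at most $K$ visits during $L$ time units, since its visits are separated by independent delays or by releases of rate $1$. It is thus free for a mean time of at most $K/N$. As the density is bounded, the launched token returns while the other is free with probability at most $K/N$.

Call a maximal period in which both tokens are free an overlap. An overlap begins either with such a return or with the first jump of the step. The mean number of overlaps in a step is therefore at most $K$. Each has mean length at most $K/N$, and completions have rate at most $2$. This proves the claim.

A step thus goes up with probability at most $K/N$. From an anchor whose free token is $\s P$, the first jump is a reversal with probability at least $c/N$ on odd rungs and at least $c$ on even rungs. By the claim, the step then goes down with probability at least $1/2$. An anchor whose free token is $\s Q$ leads in one step, with probability at least $c$, to an anchor of the same rung whose free token is $\s P$.

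Let $m_n$ be the mean number of steps made from rung $n$ before the return to $o$. It is finite by irreducibility. For large $n$, the steps made with free token $\s P$ account for at least $cm_n$. There are no more steps from rung $n+1$ to rung $n$ than from rung $n$ to rung $n+1$. Hence, for large $N$,
\begin{equation*}
\frac cN\,m_{2N+1}\le\frac KN\,m_{2N},\qquad c\,m_{2N+2}\le\frac KN\,m_{2N+1}.
\end{equation*}
It follows that $m_{2N}+m_{2N+1}\le K^{N+1}/N!$. By Lemma \ref{lem:anchor}, $\E[T_o]\le K\sum_n(n+1)m_n<\infty$. This proves (b).\hfill$\diamondsuit$

\subsection{Generic delays}

We prove Theorem \ref{th:main}(c). Density follows from (b). For the other statement, we show that $\mu\mapsto\E_\mu[T_o]$ is lower semicontinuous.

Let $\mu_i\to\mu$ weakly. Construct all the processes by the random time change representation \cite{Anderson07}, using the same Poisson processes. Obtain the successive delays by applying the quantile functions to the same uniform variables. Each delay then converges almost surely. Under $\mu$, almost surely no two jumps are simultaneous. Indeed, a firing time has no atoms given the past, so neither it nor the arrival that it schedules coincides with an arrival scheduled earlier. By induction on $j$, the time of the $j$th jump converges, and the type of this jump is the same as under $\mu$ for large $i$. Since there is no explosion, $\liminf_iT_o^{\mu_i}\ge T_o^\mu$ almost surely. Fatou's lemma gives the semicontinuity.

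The sets $\{\mu:\E_\mu[T_o]\le j\}$ are therefore closed. By (a), they contain no distribution with finite support in the rationals. These distributions are dense, so each of the sets is nowhere dense. Their union over $j\ge1$ is meagre, which proves (c).\hfill$\diamondsuit$\\

Distributions without atoms form a residual set in this space. Ergodicity therefore also fails for some delays with a continuous distribution function.

\section{Emulation of irreversible networks and undecidability}\label{sec:undec}

In this section the delay is a positive constant, and $\gamma>1$ as before.

\subsection{Emulation}

Let $(\s X,\mathcal R)$ be any mass-action network, and let $m\ge1$ be an integer. Put
\begin{equation*}
q=\max_r|y_r|,\qquad q_r=q+|y_r'|-|y_r|,\qquad k=m+\max_r(|y_r'|+q_r).
\end{equation*}
Its \emph{reversible emulator} consists of the reactions \eqref{eq:clock} and, for each reaction $r$,
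\begin{equation}\label{eq:emul}
\s S+y_r+q\s C\xrightleftharpoons[1]{\ \kappa_r\ }\s{S_r},\qquad
\s{S_r}\rev\s{H_r}+\s P,\qquad
\s{H_r}+2\s P\rev\s P+\s S+y_r'+q_r\s C.
\end{equation}
All the species named here and in \eqref{eq:clock} are new. The emulator starts from the rest state $x_0+\s S+\s P+\s{F_0}+(|x_0|+q+2k)\s C$.

The controller is now one of $\s S,\s{S_r},\s{H_r}$. Let the \emph{emulated state} $\xi$ be the vector of counts of the species of $\s X$, increased by $y_r$ when the controller is $\s{S_r}$ or $\s{H_r}$. It changes by $y_r'-y_r$ at a completion of valve $r$, which we call a \emph{forward move}. It changes by $y_r-y_r'$ at a reversal, which we call a \emph{backward move}. No other reaction changes it. Every move lands on a rest state, and a forward move leaves the controller equal to $\s S$.

\begin{theorem}\label{th:emul}
There is a constant $K$ such that the following holds from every reachable rest state of the emulator with $\xi=x$ and $\lambda(x):=\sum_r\lambda_r(x)>0$.
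\begin{enumerate}
\item The next move occurs after a mean time of at most $K(1+|x|)^k$. It is a backward move with probability at most $K(1+|x|)^{-m}$.
\item If the controller is $\s S$, the distribution of the next move is within $K(1+|x|)^{-m}$, in total variation, of the one that selects the forward move $r$ with probability $\lambda_r(x)/\lambda(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The number of molecules of $\s C$, including those in flight, is $|\xi|+q+2k$ when the controller is $\s S$, and $|\xi|+2k$ otherwise. With controller $\s{H_r}$, the tokens therefore follow the two-token system with $a=(|x|+k)_k$ and $a'=(|x|+2k)_k$. For large $|x|$ we have $a\ge a_0$, and the speed of a free token lies in $[a,2a]$ whatever the controller.

Suppress the reversals and run the process until its first completion. Call an anchor a rest state with controller $\s S$ or $\s{S_r}$, and call a maximal period spent in anchors a \emph{stay}. A stay has mean length at most $K/a$, by Lemma \ref{lem:visit}(a). The controller $\s S$ is converted at rate at least $\min_r\kappa_r$, and $\s{S_r}$ releases its token and reverts to $\s S$ at rate $1$ each. So, with probability at least $c$, a release occurs within time $\delta_0$ of the beginning of a stay. By Proposition \ref{prop:valve}, each stay is thus the last one before the completion with conditional probability at least $c$. The mean number of stays is at most $K$.

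As in Lemma \ref{lem:anchor}, an anchor is reached from any state in mean time at most $Ka$. Hence the completion takes a mean time of at most $Ka$, of which at most $K/a$ is spent in anchors. For the finitely many small $x$, the same bounds hold after enlarging $K$. Indeed, from each anchor a completion then occurs before any launch or parking with positive probability.

Reversals can fire only at anchors, and their total rate is at most $K(1+|x|)^{k-m}$. The true process therefore agrees with the modified one up to the completion, except with probability at most $K(1+|x|)^{k-m}/a\le K(1+|x|)^{-m}$. This proves (a).

Finally, suppose that the modified process starts with controller $\s S$. Each conversion of $\s S$ selects the index $r$ with probability $\lambda_r(x)/\lambda(x)$. Up to the completion, no other rate depends on this index. The selected indices are therefore independent of the evolution with the indices erased. So the index in use at the completion has this same distribution, which proves (b).
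\end{proof}

\subsection{Undecidability}

\begin{theorem}\label{th:undec}
No algorithm decides whether a given reversible mass-action network is ergodic from a given rest state, when its rate constants belong to $\{1,2\}$, one reaction has the constant delay $1$, and all other reactions are instantaneous. This remains true if the network is promised to be either ergodic or transient.
\end{theorem}
\begin{proof}
It is undecidable whether a two-counter machine $\mathcal M$ halts when started with empty counters \cite{Minsky}. Given $\mathcal M$, consider the counter program that has two more counters $U$ and $V$, starts with all counters empty, and repeats the following pass forever.
\begin{enumerate}[label=(\roman*)]
\item Empty $V$ and the counters of $\mathcal M$, and reset $\mathcal M$ to its first instruction.
\item While $U>0$, decrement $U$, increment $V$, and execute one instruction of $\mathcal M$ unless it has halted.
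\item If $\mathcal M$ has not halted, transfer the content of $V$ to $U$ and increment $U$.
\end{enumerate}
The \emph{size} $s$ of a configuration is the sum of the four counters. From any configuration, the current pass ends within $K(1+s)$ instructions.

\emph{The network.} Use a species $\s{I_i}$ for each instruction, a species for each counter, and one more species $\s B$. The instruction ``increment $A$ and go to $j$'' becomes $\s{I_i}\to\s{I_j}+\s A+\s B$. The instruction ``if $A>0$, decrement $A$ and go to $j$, otherwise go to $j'$'', where we may assume $j'\ne i$, becomes
\begin{equation*}
\s{I_i}+\s A+3\s B\to\s{I_j}+2\s B,\qquad\s{I_i}\to\s{I_{j'}}.
\end{equation*}
All rate constants equal one, and $x_0=\s{I_1}+2\s B$. These reactions and their reverses preserve two facts: there is exactly one instruction molecule, and there are $s+2$ molecules of $\s B$. In particular, some reaction can always fire. The jump chain executes the current instruction incorrectly with probability at most $K(1+s)^{-3}$.

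Take the reversible emulator of this network, with $m=3$, $\gamma=2$ and delay $1$. By Theorem \ref{th:emul}, each move is forward except with probability $K(1+s)^{-3}$. A move that follows a forward move executes the program correctly, with the same bound on the error. Every move changes the size by at most one.

\emph{Suppose that $\mathcal M$ does not halt.} In the correct execution, $U$ increases by one per pass. The pass that starts with $U=n$ takes at most $K(1+n)$ instructions, and the size stays at least $n-1$. It is thus executed incorrectly with probability at most $Kn^{-2}$. Choose $n_0$ with $\sum_{n\ge n_0}Kn^{-2}<1$. By Lemma \ref{lem:reach}, the emulator reaches with positive probability a rest state with controller $\s S$ that encodes the start of the pass with $U=n_0$. From there, with positive probability, it makes no error and the size tends to infinity. The emulator is transient.

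\emph{Suppose that $\mathcal M$ halts after $t$ instructions.} If $U<t$ at the end of a complete stage (i), the size is less than $t$. Otherwise the pass detects halting, and the next stage (i) ends with size $0$. From any configuration of size $s$, the correct execution therefore reaches a size of at most $t$ within $K_1(1+s)$ instructions, for some constant $K_1$.

Start from a reachable rest state of large size $s$. Call an \emph{attempt} the evolution until the size is at most $s/2$ or until $1+\lceil K_1(2+s)\rceil$ moves have been made. Except with probability $Ks^{-2}$, the first move is forward and all the following ones are correct, so that the final size $s'$ is at most $s/2$. In all cases $s'\le Ks$. Hence
\begin{equation*}
\E[(s')^{k+1}]\le\big(2^{-k-1}+Ks^{-2}\big)s^{k+1}\le\tfrac12s^{k+1}
\end{equation*}
for $s$ larger than some $s_0$. By Theorem \ref{th:emul}(a), an attempt has mean duration at most $Ks^{k+1}$. Summing over successive attempts, a rest state of size at most $s_0$ is reached in mean time at most $2Ks^{k+1}$.

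The reachable rest states of size at most $s_0$ form a finite set. From each of them, the next move and the subsequent return to this set take a finite mean time. From each of them, the initial state is also visited with positive probability, by Lemma \ref{lem:reach}. A geometric trials argument shows that the return time to the initial state has finite mean. The emulator is ergodic.

The emulator is computable from $\mathcal M$, and it is ergodic if and only if $\mathcal M$ halts.
\end{proof}

By Theorem \ref{th:harmless}, every network in this reduction is ergodic when the constant delay is replaced by an Erlang distribution of mean $1$, with any number of phases.

\section{Concluding statements}\label{sec:conclusion}

Ergodicity for every phase-type delay does not imply ergodicity for a constant delay, even for a reversible network and an arbitrarily small delay. The chemical recurrence theorem therefore does not extend to general delays. For constant delays, no computable necessary and sufficient condition can replace it. The network \eqref{eq:net} also shows that a small departure from thermodynamic equilibrium is enough: its delay-free version is detailed balanced at $\gamma=1$, and the delayed network is transient for every $\gamma>1$.

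These results do not contradict the theorems of \cite{BK}, and they do not bear on the conjecture made there, which concerns unimolecular networks. Our counterexample has reactions of order three, and the networks of Theorem \ref{th:undec} have higher, though bounded, order. We do not know whether a constant delay can make a weakly reversible network of order two transient.

It also remains to find the delay distributions that preserve the ergodicity of all weakly reversible networks. Theorem \ref{th:harmless} gives a dense family of them, and Theorem \ref{th:main} excludes all lattice distributions with finite mean. Our construction needs a delay that transmits arbitrarily fine differences between launch times, and a bounded density erases such differences. This suggests the following statement, which we have proved only in the cases covered by Theorems \ref{th:harmless} and \ref{th:main}(b).

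\begin{conjecture}
A weakly reversible mass-action network whose delays have bounded densities and finite means is ergodic from every rest state.
\end{conjecture}

\end{document}
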